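\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\ob}{\overline{\beta}}
\newcommand{\ub}{\underline{\beta}}
\newcommand{\og}{\overline{\gamma}}
\newcommand{\ug}{\underline{\gamma}}
\newcommand{\ou}{\overline{u}}
\newcommand{\uu}{\underline{u}}

\title{On the equality of two eradication times for the time-dependent SIR model: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the SIR model with a vaccination control and with continuous time-dependent rates that lie between positive constants. A theorem of Jang and Kim states that two notions of minimum eradication time agree if the initial infected population is at least $\mu_0>0$ and the threshold is small enough, and that their common value is the only nonnegative continuous viscosity solution of a Hamilton--Jacobi equation with its boundary values. We give a short, self-contained proof, based on a single switch to full vaccination. Under the same assumptions, the proof also gives an explicit threshold, local Lipschitz continuity, and uniqueness from only one of the three original boundary conditions.
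\end{abstract}

\noindent\textbf{Key words.} SIR model, minimum time problem, viscosity solutions, Hamilton--Jacobi equations

\section{Introduction}

This note concerns the controlled Susceptible-Infectious-Recovered (SIR) system
\begin{equation*}
\begin{cases}
\dot S=-\beta(t)SI-\alpha(t)S,\\
\dot I=\beta(t)SI-\gamma(t)I,
\end{cases}
\end{equation*}
in which the transmission rate $\beta$ and the recovery rate $\gamma$ are given, and the vaccination rate $\alpha(t)\in[0,1]$ is to be chosen. The aim is to bring $I$ below a threshold $\mu>0$ for good, as early as possible. Since the rates vary, $I$ may return to the level $\mu$ after reaching it. One can therefore ask either that $I\le\mu$ from some time on, or that $I<\mu$ from some time on. Jang and Kim \cite[Theorem 2]{JK} state that these requirements lead to the same minimum time when $I(0)\ge\mu_0$ and $\mu$ is small compared with $\mu_0$, and they characterize this time by a Hamilton--Jacobi equation.

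Our proof of their theorem starts from the following observation. It takes a long time for $I$ to fall from $\mu_0$ to a much smaller level. If many susceptibles are left at the end of that time, then full vaccination during it would have left fewer susceptibles and no more infected. Hence we may assume that $S$ is small when the threshold is reached, and then $I$ decays exponentially from there on. This one estimate gives both the equality of the two times and their Lipschitz continuity. The Lipschitz continuity, in turn, shortens the proof of uniqueness.

\subsection{Literature review}

The SIR model goes back to Kermack and McKendrick \cite{KM}. For constant rates, Bolzoni, Bonacini, Soresina and Groppi \cite{BBSG} showed that a time-optimal control first waits and then vaccinates at the maximal rate. Hynd, Ikpe and Pendleton \cite{HIP} characterized the minimum time as a viscosity solution. Park, Jang and Kim \cite{PJK} have recently treated rates that depend on the state. Their Theorem 2 bounds the minimum time by vaccinating fully until the decay rate of $I$ is at least half the least recovery rate, and we use the same level of $S$.

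The only earlier argument we know for the time-dependent theorem is that of \cite{JK}, which we cite in its arXiv version. It combines weak$^*$ compactness of the controls, existence of optimal controls, semicontinuity of the two value functions, and a compactness argument meant to keep the critical values of $I$ away from zero for \emph{all} controls. Several steps are referred to \cite{HIP}. We need none of these four ingredients. The last one, \cite[Proposition 5]{JK}, is in fact false as stated (Remark \ref{rem:example}), so the proof below also closes a gap.

The remaining tools are borrowed, although we give all the proofs. Dynamic programming, the passage from a bound near the target to Lipschitz continuity, and Kruzhkov's exponential change of unknown are classical for minimum time problems \cite[Chapter IV]{BCD}. Doubling of variables is due to Crandall and Lions \cite{CL}, and it is well known to be easier when one of the two functions is Lipschitz. Our barrier is that of \cite[Section 4]{HIP}, also used in \cite{JK}, with terms added that blow up at $x=0$ and $t=0$.

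\subsection{Notations}

Throughout, $\mu_0>0$ is fixed, and $\beta,\gamma$ are continuous functions on $[0,\infty)$ with
\[
0<\ub\le\beta\le\ob,\qquad 0<\ug\le\gamma\le\og .
\]
We set
\begin{equation}\label{eq:constants}
a:=\frac{\ug}{2\ob},\qquad b:=\frac{\og}{\ub},\qquad L:=\frac{\ob\, b}{\ub\, a},\qquad \mu_1:=\frac{\mu_0}{2}\,e^{-\og L},
\end{equation}
and
\[
Q:=(0,\infty)\times(\mu_0,\infty)\times(0,\infty),\qquad \Gamma:=(0,b]\times\{\mu_0\}\times(0,\infty).
\]
Points of $\overline Q$ are written $z=(x,y,t)$, and $r_+:=\max\{r,0\}$.

Let $\A$ be the set of measurable functions $\alpha:[0,\infty)\to[0,1]$. Write $\alpha^t=\alpha(t+\cdot)$, and similarly $\beta^t,\gamma^t$. The \emph{flow} $(S,I)=(S^{z,\alpha},I^{z,\alpha})$ of $z\in\overline Q$ and $\alpha\in\A$ is the solution of
\begin{equation}\label{eq:flow}
\dot S=-\beta^tSI-\alpha^tS,\qquad \dot I=(\beta^tS-\gamma^t)I,\qquad (S,I)(0)=(x,y).
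\end{equation}
Equivalently, $X^{z,\alpha}(s):=(S(s),I(s),t+s)$ starts at $z$ and solves $\dot X=f(X,\alpha^t)$, where
\[
f(z,c):=\bigl(-\beta(t)xy-cx,\ (\beta(t)x-\gamma(t))y,\ 1\bigr),\qquad c\in[0,1].
\]

For $\mu\in(0,\mu_0]$, the upper and lower eradication times of \cite{JK} are
\begin{align*}
\ou^\alpha(z)&:=\sup\{s\ge0: I^{z,\alpha}(s)\ge\mu\}, & \ou&:=\inf_{\alpha\in\A}\ou^\alpha,\\
\uu^\alpha(z)&:=\inf\{s\ge0: I^{z,\alpha}\le\mu\text{ on }[s,\infty)\}, & \uu&:=\inf_{\alpha\in\A}\uu^\alpha.
\end{align*}
We compare them with the least time needed merely to reach the threshold,
\[
u(z):=\inf\{s\ge0: I^{z,\alpha}(s)\le\mu\text{ for some }\alpha\in\A\}.
\]
By definition, $0\le u\le\uu\le\ou$.

The Hamilton--Jacobi equation of the problem is
\begin{equation}\label{eq:hj}
-\partial_tu+\beta(t)xy\,\partial_xu+x(\partial_xu)_++(\gamma(t)-\beta(t)x)y\,\partial_yu=1 .
\end{equation}
With $D=(\partial_x,\partial_y,\partial_t)$ it reads $F(z,Du)=1$, where
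\[
F(z,p):=\max_{c\in[0,1]}\{-f(z,c)\cdot p\}.
\]
A continuous function $v$ is a \emph{viscosity solution} in $Q$ if, for every $C^1$ function $\phi$, we have $F(z,D\phi(z))\le1$ at each local maximum point $z\in Q$ of $v-\phi$, and $F(z,D\phi(z))\ge1$ at each local minimum point.

\subsection{Main result}

\begin{thm}\label{thm:main}
Let $0<\mu\le\mu_1$, with $\mu_1$ as in \eqref{eq:constants}.
\begin{enumerate}
\item[(i)] $\ou=\uu=u$ on $\overline Q=[0,\infty)\times[\mu_0,\infty)\times[0,\infty)$.
\item[(ii)] $u$ is locally Lipschitz on $\overline Q$ and is a viscosity solution of \eqref{eq:hj} in $Q$.
\item[(iii)] If $v\in C(Q\cup\Gamma)$ is a nonnegative viscosity solution of \eqref{eq:hj} in $Q$ and $v=u$ on $\Gamma$, then $v=u$ in $Q$. If moreover $v\in C(\overline Q)$, then $v=u$ on $\overline Q$.
\end{enumerate}
\end{thm}

This contains all of \cite[Theorem 2]{JK}. There, solutions are continuous on $\overline Q$ (see \cite[Section 4.1]{JK}), and $v=u$ is assumed on $\overline\Gamma$, on $\{x=0\}$, and on $\{t=0,\ x\le b\}$. Part (iii) shows that the last two conditions can be dropped. We do not claim that $\mu_1$ is optimal. The other two theorems of \cite{JK}, on semicontinuity for arbitrary thresholds and on semiconcavity, are neither used nor reproved here.

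\subsection*{Organization of the paper.}
Section \ref{sec:flow} collects elementary facts about the flow. Section \ref{sec:solution} contains the switching estimate and the proofs of (i) and (ii). Part (iii) is proved in Section \ref{sec:unique}.

\section{Properties of the flow}\label{sec:flow}

Along \eqref{eq:flow} we have $S\ge0$ and $I>0$, and both $S$ and $S+I$ are nonincreasing. In particular the flow exists for all $s\ge0$. For $0\le r\le s$,
\begin{equation}\label{eq:I}
I(s)=I(r)\exp\int_r^s(\beta^tS-\gamma^t)\ \ge\ I(r)\,e^{-\og(s-r)}.
\end{equation}
If $\alpha^t=1$ on $[r,\infty)$, then $\dot S\le-S$ there, so
\begin{equation}\label{eq:full}
S(s)\le S(r)\,e^{-(s-r)},\qquad \int_r^s\beta^tS\le\ob\,S(r).
\end{equation}
In particular the control $\alpha\equiv1$ gives $I(s)\le y\,e^{\ob x-\ug s}$. Hence $u$ is bounded on compact subsets of $\overline Q$.

\begin{lem}\label{lem:gronwall}
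For every compact $K\subset\overline Q$ and $M>0$ there is $C$ such that
\[
|I^{z,\alpha}(s)-I^{z',\alpha}(s)|\le C|z-z'|\qquad\text{for all } z,z'\in K,\ s\in[0,M],\ \alpha\in\A .
\]
\end{lem}

\begin{proof}
Since $S+I$ is nonincreasing, the flows from $K$ stay in a bounded set. On it, the right side of \eqref{eq:flow} is bounded and Lipschitz in $(S,I)$, uniformly in time and in $\alpha$. Let $Z,Z'$ be the flows of $z,z'$ with control $\alpha$, and suppose that $h:=t'-t\ge0$. Then $Z(h+\cdot)$ and $Z'$ solve the same system, and their initial values differ by $O(|z-z'|)$. By Gronwall's inequality, $Z(h+s)-Z'(s)=O(|z-z'|)$ on $[0,M]$. Finally, $Z(h+s)-Z(s)=O(h)$.
\end{proof}

\section{Equality of the eradication times and the viscosity property}\label{sec:solution}

From here on, except in Remark \ref{rem:example}, we assume $0<\mu\le\mu_1$.

\subsection{Switching to full vaccination}

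\begin{prop}\label{prop:switch}
Let $z\in\overline Q$, $\alpha\in\A$ and $\tau\ge0$, and suppose that $I=I^{z,\alpha}$ satisfies $I(\tau)\le2\mu$. Then
\begin{equation}\label{eq:key}
\ou(z)\le\tau+\frac{2}{\ug}\Bigl(\log\frac{I(\tau)}{\mu}\Bigr)_+ .
\end{equation}
\end{prop}

\begin{proof}
\textbf{Step 1}: There is a control $\tilde\alpha$ whose flow from $z$ satisfies $\tilde I(\tau)\le I(\tau)$ and $\tilde S(\tau)\le a$.

\smallskip
If $S(\tau)\le a$, take $\tilde\alpha=\alpha$. Otherwise $S>a$ on $[0,\tau]$. The function $I$ increases as long as $S>b$, whereas $I(\tau)<\mu_0\le I(0)$. So there is a first time $\sigma\in[0,\tau]$ with $S(\sigma)\le b$, and $I(\sigma)\ge\mu_0$. Since $I(\tau)\le2\mu_1=\mu_0e^{-\og L}$, the inequality in \eqref{eq:I} gives $\tau-\sigma\ge L$.

Let $\tilde\alpha=\alpha$ before time $t+\sigma$ and $\tilde\alpha=1$ afterwards. The two flows agree on $[0,\sigma]$. By \eqref{eq:full} and the choice of $L$,
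\[
\int_\sigma^\tau\beta^t\tilde S\ \le\ \ob\,b\ =\ \ub\,aL\ \le\ \int_\sigma^\tau\beta^tS,
\qquad\quad
\tilde S(\tau)\le be^{-L}\le\frac bL\le a .
\]
The first inequality and the identity in \eqref{eq:I} give $\tilde I(\tau)\le I(\tau)$.

\medskip
\textbf{Step 2}: Decay after time $\tau$.

\smallskip
For $s\ge\tau$ we have $\tilde S(s)\le a$, so $\beta^t\tilde S-\gamma^t\le-\ug/2$ and $\tilde I(s)\le I(\tau)\,e^{-\ug(s-\tau)/2}$. Thus $\tilde I(s)<\mu$ whenever $s$ exceeds the right side of \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}\,(i)]
If $I^{z,\alpha}(\tau)\le\mu$, then $\ou(z)\le\tau$ by \eqref{eq:key}. Hence $\ou\le u\le\uu\le\ou$.
\end{proof}

\subsection{Lipschitz continuity and dynamic programming}

\begin{proof}[Proof of Theorem \ref{thm:main}\,(ii)]
Let $K\subset\overline Q$ be compact, fix $M>\sup_Ku$, and take $C$ from Lemma \ref{lem:gronwall}. Let $z,z'\in K$ satisfy $C|z-z'|\le\mu$. If $I^{z,\alpha}(\tau)\le\mu$ and $\tau\le M$, then $I^{z',\alpha}(\tau)\le\mu+C|z-z'|\le2\mu$. We apply \eqref{eq:key} at $z'$ and take the infimum over such $(\alpha,\tau)$ to get
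\[
u(z')\le u(z)+\frac{2C}{\ug\mu}\,|z-z'| .
\]
By symmetry, $u$ is locally Lipschitz on $\overline Q$.

Now fix $z\in Q$. For small $h>0$, all the curves $X^{z,\alpha}$ stay in $Q$ and within $O(h)$ of $z$ during $[0,h]$. None of them reaches the threshold in that time, and the values of a control before and after time $t+h$ can be chosen independently. The definition of $u$ therefore gives
\begin{equation}\label{eq:dpp}
\inf_{\alpha\in\A}\bigl[u(X^{z,\alpha}(h))-u(z)\bigr]=-h .
\end{equation}
For $\phi\in C^1$, the continuity of $f$ and $D\phi$ gives
\[
\phi(X^{z,\alpha}(h))-\phi(z)=\int_0^hf(z,\alpha^t(s))\cdot D\phi(z)\,ds+o(h),
\]
uniformly in $\alpha$. The integral is minimized by a constant control, so
\begin{equation}\label{eq:test}
\inf_{\alpha\in\A}\bigl[\phi(X^{z,\alpha}(h))-\phi(z)\bigr]=-hF(z,D\phi(z))+o(h).
\end{equation}
If $u-\phi$ has a local maximum at $z$, then \eqref{eq:dpp} is at most \eqref{eq:test} for small $h$, whence $F(z,D\phi(z))\le1$. At a local minimum both inequalities are reversed.
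\end{proof}

\begin{rem}\label{rem:example}
This remark is not needed for the theorem. It shows that the change of control in Proposition \ref{prop:switch} cannot be avoided: for a fixed control, $\uu^\alpha<\ou^\alpha$ can occur at arbitrarily small thresholds. Take
\[
\beta(t)=2+\sin t,\qquad\gamma\equiv1,\qquad\alpha\equiv0,\qquad \mu_0=\tfrac1{200},\qquad z=\bigl(\tfrac25,\mu_0,0\bigr).
\]
Since $S\le\frac25$, \eqref{eq:I} gives $I(s)\le\mu_0e^{(4-s)/5}$. Hence $\int_0^\infty\beta I\le15e^{4/5}\mu_0<\log\frac65$, and so $S>\frac13$ at all times. It follows that $\dot I(s_n)>0$ at $s_n=\frac\pi2+2\pi n$, where $\beta=3$. The maximum $m_n$ of $I$ on $[s_n,\infty)$ is thus attained at some $r_n>s_n$, and $m_n\to0$. For large $n$ and the threshold $\mu=m_n$, we get $\uu^\alpha(z)\le s_n<r_n\le\ou^\alpha(z)$.

The numbers $m_n$ are critical values of $I$, which contradicts \cite[Proposition 5]{JK}. The argument given there takes the time at which $S$ reaches $\ug/\ob$ to be finite. Here $\ug/\ob=\frac13$, and that level is never reached.
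\end{rem}

\section{Uniqueness}\label{sec:unique}

We first construct a barrier that keeps maximum points away from infinity and from all of the boundary except $\Gamma$. On $Q\cup\Gamma$ let
\[
w(z):=\Bigl(\frac{x+y}{a}-\log\frac xa\Bigr)+\Bigl(t+\frac1t\Bigr)+\frac{(x-b)_+^2}{y-\mu_0},
\]
where the last term is taken to be $0$ on $\Gamma$.

\begin{lem}\label{lem:barrier}
The sets $\{w\le R\}$ are compact subsets of $Q\cup\Gamma$, and $w\ge2$. Moreover, $w\in C^1(Q)$ and $f(z,c)\cdot Dw(z)\le2$ for all $z\in Q$, $c\in[0,1]$.
\end{lem}

\begin{proof}
The three terms of $w$ are nonnegative and lower semicontinuous on $Q\cup\Gamma$, they are $C^1$ in $Q$, and the second is at least $2$. On $\{w\le R\}$ the quantities $x,1/x,y,t,1/t$ are bounded and $(x-b)_+^2\le R(y-\mu_0)$. So all limit points of this set lie in $Q\cup\Gamma$, and compactness follows.

The derivative of the first term along $f$ is $-(cx+\gamma y)/a+\beta y+c$, which is at most $1$ because $\gamma/a\ge\beta$. That of the second is $1-t^{-2}\le1$. The third term has zero gradient where $x\le b$. Where $x>b$ it increases in $x$ and decreases in $y$, while the first component of $f$ is negative and the second is positive. So its derivative along $f$ is at most $0$.
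\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}\,(iii)]
Let $V_1,V_2$ be the functions $-e^{-u}$ and $-e^{-v}$, in either order. They take values in $[-1,0)$ and agree on $\Gamma$, and one of them is locally Lipschitz by (ii). Both are viscosity solutions of
\begin{equation}\label{eq:kruzhkov}
V+F(z,DV)=0\qquad\text{in }Q .
\end{equation}
Indeed, if $\phi$ touches $-e^{-v}$ from above or below, then $-\log(-\phi)$ touches $v$ from the same side, and $F$ is positively homogeneous in $p$. The same applies to $u$.

It suffices to show that $\Psi:=V_1-V_2-\varepsilon w\le0$ for every $\varepsilon>0$. Suppose not. The function $\Psi$ is upper semicontinuous, and it is negative outside the compact set $\{w\le1/\varepsilon\}$. So it attains a positive maximum at some $\hat z$. Since $\Psi<0$ on $\Gamma$, we have $\hat z\in Q$. Take a closed ball $B\subset Q$ centered at $\hat z$, and let $(z_n,z_n')$ maximize
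\[
\Phi_n(z,z'):=V_1(z)-\varepsilon w(z)-|z-\hat z|^2-V_2(z')-n|z-z'|^2\qquad\text{on }B\times B .
\]
Compare $(z_n,z_n')$ with $(z_n,z_n)$ if $V_2$ is the Lipschitz function, and with $(z_n',z_n')$ if $V_1$ is. In both cases $n|z_n-z_n'|^2\le C|z_n-z_n'|$, with $C$ independent of $n$. Thus $p_n:=2n(z_n-z_n')$ is bounded. Along a subsequence, $p_n\to p$ and $z_n,z_n'$ tend to a common point $z^*$. From $\Phi_n(z_n,z_n')\ge\Psi(\hat z)$ we get $\Psi(z^*)-|z^*-\hat z|^2\ge\Psi(\hat z)$, so $z^*=\hat z$.

For large $n$ in the subsequence, both points are interior to $B$, and \eqref{eq:kruzhkov} gives
\[
V_1(z_n)+F\bigl(z_n,\ p_n+\varepsilon Dw(z_n)+2(z_n-\hat z)\bigr)\ \le\ 0\ \le\ V_2(z_n')+F(z_n',p_n).
\]
We let $n\to\infty$, using only the continuity of $F$, and then apply Lemma \ref{lem:barrier}:
\begin{align*}
V_1(\hat z)-V_2(\hat z)&\le F(\hat z,p)-F\bigl(\hat z,p+\varepsilon Dw(\hat z)\bigr)\\
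&\le\varepsilon\max_{c\in[0,1]}f(\hat z,c)\cdot Dw(\hat z)\ \le\ 2\varepsilon\ \le\ \varepsilon w(\hat z).
\end{align*}
This contradicts $\Psi(\hat z)>0$. Hence $v=u$ in $Q$. If $v\in C(\overline Q)$, the equality extends to $\overline Q$ by continuity.
\end{proof}

\end{document}
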